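# Argument Order in Link Prediction with Relational Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph conditional networks (HCNets) process a $k$-ary fact by adding a positional encoding to each argument and multiplying the results. They were proposed as an architecture that attains the hypergraph relational Weisfeiler-Leman test. We ask how much of the argument order survives this computation. We show that an HCNet depends on a relation only through its *shadows*, the unordered projections onto sets of positions, and that the power of HCNets is exactly that of a Weisfeiler-Leman test on shadows. This test is strictly weaker at every arity $k\ge2$: no HCNet can copy a relation. On dense hypergraphs with random orders, HCNets recover the order of a fact asymptotically no better than guessing, even with node identifiers. We then characterize the positional encodings that attain the weaker test. Sinusoidal encodings do so if and only if $k\le6$, and rational encodings need width exponential in $k$. Finally, we determine the exact cost of two repairs: the least polynomial degree of a message that reads $b$ channels, and the least arity of a relation with repeated arguments.

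## 1 Introduction

The meaning of a fact depends on the order of its arguments. Consider
$$\mathsf{Beats}(\mathsf{Rock},\mathsf{Scissors}),\qquad \mathsf{Beats}(\mathsf{Scissors},\mathsf{Paper}),\qquad \mathsf{Beats}(\mathsf{Paper},\mathsf{Rock}).$$
To answer the query $\mathsf{Defeats}(\mathsf{Rock},?)$, a model has to tell the first fact from the third. On knowledge graphs, architectures such as NBFNets (Zhu et al., 2021) use separate parameters for each relation and its inverse. For $k$-ary facts, the analogous construction has $k!$ permuted copies of every relation.

**Motivation.** Huang et al. (2025) avoid these copies. Their HCNet adds a vector $\mathbf p_j$ to the features of the $j$-th argument, takes an element-wise product, and sums the products over incident facts. They prove that the surrounding framework of HC-MPNNs matches a Weisfeiler-Leman test, $\mathsf{hrwl}_1$. They also state that HCNets attain this power (their Appendices G and H) and recognize edge directions without inverse relations (their Section 6.3).

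Their proof applies a nonlinear map to each product, whereas the HCNet they specify and evaluate applies a linear one. This difference matters. In the example above, every HCNet gives $\mathsf{Scissors}$ and $\mathsf{Paper}$ the same score, whatever its depth, width and parameters. The theorems on HC-MPNNs are unaffected, but the statements on HCNets need correcting, and the actual power of the architecture remains to be found.

**Approach.** We write the aggregated message as a polynomial in node features and positional encodings. Its coefficients answer three questions:

1. *Which part of the argument order can an HCNet see?*
2. *Which positional encodings expose all of that part?*
3. *What does it cost to see the rest?*

**Contributions.**

- We characterize HCNets by a Weisfeiler-Leman test on shadows. We show that it loses order both in the worst case and on average, and that it recovers order on acyclic relations (Section 4).
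- We give a necessary and sufficient condition for a positional encoding to attain this test. Constant, one-hot and sinusoidal encodings satisfy it exactly up to arities $1$, $3$ and $6$, respectively (Section 5).
- We find the exact trade-off between degree and channel mixing for polynomial messages to attain $\mathsf{hrwl}_1$. We also show that permuted copies of a relation never repair HCNets, while repeating arguments does, at optimal arity $k(k+1)/2$ (Section 6).

## 2 Related work

**Knowledge graphs.** The comparison of graph neural networks with Weisfeiler-Leman tests is due to Morris et al. (2019) and Xu et al. (2019). Barceló et al. (2022) and Huang et al. (2023) extended it to knowledge graphs. The closest precedent for our work is the theorem of Barceló et al. that CompGCN with additive composition matches only a weak test, which records neighbor colors and relation counts separately. At arity two, our test shows the same decoupling, with positions in place of relations. At higher arity the product does couple positions to nodes, and we determine to what extent.

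That reversing a directed cycle preserves all degrees is a classical tool for tournaments (Ryser, 1964). Han et al. (2026) use reversed cycles to exhibit a different loss of direction, in magnetic graph networks.

**Relational hypergraphs.** In embedding models, the symmetry of element-wise products is a familiar obstacle. ComplEx overcomes it with complex numbers (Trouillon et al., 2016), HSimplE with position-dependent shifts (Fatemi et al., 2020), and RAM with several embeddings per entity (Liu et al., 2021). These results give sufficient conditions for scoring individual facts. Our obstructions arise from summing over facts, and our bounds are tight.

HYPER (Huang et al., 2026) builds on HCNets and compares positional encodings empirically. Reification exposes positions by adding a node for every fact (see Pradel, 2026). Jiang et al. (2026) and Aivasiliotis et al. (2026) organize hypergraph architectures and tests by the width of the patterns they count. The loss studied here already occurs for a pattern with a single fact.

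**Techniques.** We choose parameters outside the zero set of a polynomial, a standard device (see Amir et al., 2023). The polynomials in our criterion for encodings span the two-row Specht modules (James, 1978). The lower bounds of Section 6 adapt the classical degree count for Vandermonde and Slater determinants.

## 3 Relational hypergraphs and HCNets

**Relational hypergraphs.** We follow the notation of Huang et al. (2025). A relational hypergraph $G=(V,E,R,c)$ has finite sets of nodes $V$, relations $R$ and facts $E$, and a node coloring $c$. A fact is a tuple $e=r(e(1),\dots,e(k))$ with $k=\mathsf{ar}(r)$, and it may repeat nodes. We write $[k]=\{1,\dots,k\}$, $E_r$ for the facts of relation $r$, and $E_r(v)=\{(e,i)\mid e\in E_r,\ e(i)=v\}$. Nodes of two hypergraphs are compared in their disjoint union.

**Refinements.** For maps $f,g$ on $V$, we write $f\preceq g$ if $f(u)=f(v)$ implies $g(u)=g(v)$. We write $f\equiv g$ if both $f\preceq g$ and $g\preceq f$.

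**The test $\mathsf{hrwl}_1$.** For a coloring $\chi$ and a tuple of colors $\gamma$, let
$$N^\chi_{v,r}(\gamma,i)=\big|\{e\in E_r\mid e(i)=v\text{ and }\chi(e(j))=\gamma_j\text{ for all }j\}\big|.$$
The test starts from $\mathsf{hrwl}_1^{(0)}=c$. If $\chi=\mathsf{hrwl}_1^{(\ell)}$, then $\mathsf{hrwl}_1^{(\ell+1)}(v)$ encodes $\chi(v)$ and all numbers $N^\chi_{v,r}(\gamma,i)$. This is equivalent to the original definition.

**HCNets.** An HCNet of width $d$ has positional encodings $\mathbf p_j\in\mathbb R^d$, shared by all layers. It computes
$$\mathbf m_v^{(\ell)}=\sum_{r\in R}\ \sum_{(e,i)\in E_r(v)}\mathbf w_r\odot\bigodot_{j\ne i}\big(\alpha\,\mathbf h^{(\ell)}_{e(j)}+(1-\alpha)\,\mathbf p_j\big),\qquad \mathbf h_v^{(\ell+1)}=\mathrm{Up}\big(\mathbf h_v^{(\ell)},\mathbf m_v^{(\ell)}\big).\tag{1}$$
The scalar $\alpha$, the vectors $\mathbf w_r$ and the function $\mathrm{Up}$ depend on the layer, and $\mathbf w_r$ may depend on the query relation. We allow any function $\mathrm{Up}$, which covers layer normalization and skip connections. We call the HCNet *standard* if $\mathrm{Up}(\mathbf h,\mathbf m)=\mathrm{ReLU}(\mathbf W[\mathbf h\|\mathbf m]+\mathbf b)$, as in the original architecture.

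**Queries.** For a query $q(u_1,\dots,?,\dots,u_k)$, the original initialization is $\mathbf h_v^{(0)}=\sum_{i:\,u_i=v}(\mathbf p_i+\mathbf z_q)$, and a candidate is scored from its final features. As in Huang et al. (2025), we regard this marking of the query nodes as part of $c$. We allow arbitrary initial features unless a statement restricts them.

## 4 Shadows of relational hypergraphs

Let $r$ have arity $k$, and let $\emptyset\ne S\subseteq[k]$. The *$S$-shadow* of $r$ keeps the arguments at positions in $S$ and forgets their order. It is the multiset
$$\{\!\{\ \{\!\{e(j)\mid j\in S\}\!\}\ \mid e\in E_r\}\!\}.$$
The shadows of a binary relation are its out-degrees, its in-degrees and its underlying undirected multigraph. Given a coloring $\chi$, the *local shadow* at $v$ is
$$\mathsf{sh}^\chi_{r,S}(v)=\{\!\{\ \{\!\{\chi(e(j))\mid j\in S\setminus\{i\}\}\!\}\ \mid (e,i)\in E_r(v),\ i\in S\}\!\}.$$
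It is determined by $\chi$ and the $S$-shadow: each occurrence of $v$ in a member of the shadow contributes the colors of the remaining entries.

Introduce a variable $x_\kappa$ for each color $\kappa$ and a variable $y_j$ for each position. Expanding the product below gives
$$Q^\chi_{v,r}(x,y):=\sum_{(e,i)\in E_r(v)}\ \prod_{j\ne i}\big(x_{\chi(e(j))}+y_j\big)=\sum_{\emptyset\ne S\subseteq[k]}\Big(\prod_{j\notin S}y_j\Big)\sum_{X\in\mathsf{sh}^\chi_{r,S}(v)}\ \prod_{\kappa\in X}x_\kappa.\tag{2}$$
Hence $Q^\chi_{v,r}$ and the local shadows of $r$ at $v$ determine each other.

For a channel $\nu$, call $\xi_\nu=(\mathbf p_{1,\nu},\mathbf p_{2,\nu},\dots)$ a *column* of the encoding. If all nodes of color $\kappa$ have the features $\mathbf h_\kappa$, then channel $\nu$ of the aggregated message is
$$\mathbf m_{v,\nu}=\sum_r \mathbf w_{r,\nu}\;Q^\chi_{v,r}\big((\alpha\mathbf h_{\kappa,\nu})_\kappa,\ (1-\alpha)\xi_\nu\big).\tag{3}$$
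Taking $\chi$ to be the identity and using induction on the layer proves the following.

**Lemma 4.1.** *If two hypergraphs on the same nodes have the same shadows and initial features, then every HCNet computes the same features on both.*

The lemma holds even when the initial features are unique node identifiers.

### 4.1 A Weisfeiler-Leman test for HCNets

We define the *shadow test* by $\mathsf{swl}^{(0)}=c$ and
$$\mathsf{swl}^{(\ell+1)}(v)=\Big(\chi(v),\ \big(\mathsf{sh}^\chi_{r,S}(v)\big)_{r,S}\Big),\qquad\text{where }\chi=\mathsf{swl}^{(\ell)}.$$
By induction, $\mathsf{hrwl}_1^{(\ell)}\preceq\mathsf{swl}^{(\ell)}$.

A network evaluates the $y$-variables of (2) only at multiples of its columns, so it may see less than this test. Call a nonzero polynomial $g\in\mathbb Z[y_1,\dots,y_k]$ a *contrast* if it is homogeneous, multilinear and satisfies $g(y_1+s,\dots,y_k+s)=g(y)$ for all $s$. Examples are $y_1-y_2$ and $(y_1-y_2)(y_3-y_4)$. An encoding is *$k$-complete* if no contrast in $k$ variables vanishes on all its columns. Section 5 shows that such encodings exist for every $k$.

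**Theorem 4.2.** *Let $G=(V,E,R,c)$ have arities at most $k$, and let $L\ge0$.*

1. *Every HCNet with $c\preceq\mathbf h^{(0)}$ satisfies $\mathsf{swl}^{(\ell)}\preceq\mathbf h^{(\ell)}$ at every layer.*
2. *For every $k$-complete encoding, there are initial features and an HCNet with this encoding and MLP updates such that $\mathbf h^{(\ell)}\equiv\mathsf{swl}^{(\ell)}$ for $0\le\ell\le L$.*
3. *If this encoding has width $d\ge|V|$, then for all initial features $\mathbf h^{(0)}\equiv c$ some standard HCNet with this encoding satisfies $\mathbf h^{(2\ell+2)}\equiv\mathsf{swl}^{(\ell)}$ for $0\le\ell\le L$.*

Item (1) bounds all variants of the architecture. Item (3) shows that the original layers reach the bound, with the original initialization. The proof is in Appendix A.

### 4.2 When order is lost

For $k\ge2$, let $A_k^+$ have the nodes $[k+1]$ and the facts $r(\pi(1),\dots,\pi(k))$ for all even permutations $\pi$ of $[k+1]$. Define $A_k^-$ in the same way from the odd permutations. The example of the introduction is $A_2^+$.

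In $A_k^+$, the tuple $r(1,\dots,k-1,k)$ is a fact and $r(1,\dots,k-1,k+1)$ is not. The query $q(1,\dots,k-1,?)$ gives the nodes $k$ and $k+1$ equal initial features. We say that a network *fails to copy at arity $k$* if, on $A_k^+$, these two nodes have equal features at every layer whenever their initial features are equal.

**Theorem 4.3.** *Every HCNet fails to copy at every arity $k\ge2$.*

Thus no HCNet expresses the rule $q(\mathbf u)\leftarrow r(\mathbf u)$, although one round of $\mathsf{hrwl}_1$ decides it. On knowledge graphs, this task is solved by a one-layer NBFNet.

The loss does not depend on the symmetry of $A_k^+$. It is typical whenever facts overlap heavily.

**Theorem 4.4.** *Let $\mathcal H$ be a nonempty family of $k$-sets, $k\ge2$, such that every $(k-1)$-subset of a member lies in at least $\Delta$ members. Form a relation by ordering each member uniformly and independently. Consider a rule that is given $\mathcal H$, all shadows of the relation, and a uniformly random $f\in\mathcal H$. It outputs the order of $f$ with probability at most*
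$$\frac1{k!}+2^k\sqrt{\frac{\ln(1+\Delta)}{2\Delta}}.$$

By Lemma 4.1, this covers any number of HCNets run on any number of queries, provided that their parameters and node features are chosen independently of the orders. For fixed $k$, their advantage over guessing vanishes as $\Delta\to\infty$. Both theorems are proved in Appendix B.

### 4.3 When order is recovered

For a relation $r$, consider the digraph with an arc $e(j)\to e(j+1)$ for each $e\in E_r$ and $j<\mathsf{ar}(r)$. We call $r$ *acyclic of height at most $H$* if every directed walk in this digraph has at most $H$ arcs.

**Theorem 4.5.** *If each relation of $G$ is acyclic of height at most $H$, then $\mathsf{swl}^{(H+\ell)}\preceq\mathsf{hrwl}_1^{(\ell)}$ for all $\ell\ge0$.*

The hypothesis holds for taxonomies. It also holds, with $H=k-1$, for relations whose positions take entities of disjoint types. Cycles that combine different relations are allowed. This may help to explain why HCNets do well on benchmarks. The proof is in Appendix C.

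## 5 Positional encodings

Completeness is also necessary for attaining the shadow test.

**Theorem 5.1.** *Suppose that an encoding is not $k$-complete. Then some hypergraph with a single $k$-ary relation has two nodes that are separated by $\mathsf{swl}^{(1)}$, but by no HCNet with this encoding and $c\preceq\mathbf h^{(0)}$.*

Huang et al. (2025) compare four encodings in an ablation study:

- The *constant* encoding has $\mathbf p_j=\mathbf 1$.
- The *one-hot* encoding, for $d\ge k$, takes $\mathbf p_j$ to be the $j$-th unit vector.
- The *sinusoidal* encoding has $\mathbf p_{j,2n}=\sin(j\omega_n)$ and $\mathbf p_{j,2n+1}=\cos(j\omega_n)$, where $\omega_n=10000^{-2n/d}$ and $n=0,1,\dots$.
- The *learnable* encoding has free entries, which are rational when stored as floating-point numbers.

We settle all four cases.

**Theorem 5.2.** *Let $k\ge1$.*

1. *The constant encoding is $k$-complete if and only if $k=1$.*
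2. *The one-hot encoding is $k$-complete if and only if $k\le3$.*
3. *For every width $d\ge2$, the sinusoidal encoding is $k$-complete if and only if $k\le6$.*
4. *The least width of a $k$-complete encoding with rational entries is*
$$\beta(k)=\max_{0\le t\le k}\left(\binom kt-\binom k{t-1}\right)\ \ge\ \frac{2^k}{(k+1)^2}.$$

The obstruction at arity seven is the identity
$$(y_7-y_4)(y_3-y_2)=(y_4-y_1)(y_6-y_5),\tag{4}$$
which holds for $y_j=\sin(j\omega)$ and for $y_j=\cos(j\omega)$ at every frequency. Adding channels therefore cannot remove it. Rationality is needed in item (4), since one column of algebraically independent reals is complete. The proofs are in Appendix D.

The ablation of Huang et al. uses arities up to four. At arity four the constant and one-hot encodings are incomplete, and they have the lowest MRR in that study. Their transductive benchmarks reach arity nine. There the sinusoidal encoding is incomplete at every width, while $\beta(9)=48$ rational channels suffice.

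## 6 Restoring argument order

### 6.1 Changing the message function

A natural repair is to give each position its own weight vector. We analyze a much larger class. A *$(b,D)$-network* is an HC-MPNN with sum aggregation and arbitrary updates, in which each coordinate of the message along $(e,i)$

- reads at most $b$ channels, the same ones at every node $e(j)$ with $j\ne i$, and
- is a polynomial of total degree at most $D$ in the values read.

The channels and the polynomial may depend on the coordinate, layer, relation, query and position $i$. Width and message dimension are unrestricted. On $k$-ary facts, an HCNet is a $(1,k-1)$-network.

List the monomials in $b$ variables by increasing degree, starting with $1$. Let $\delta(k,b)$ be the sum of the degrees of the first $k$.

**Theorem 6.1.** *Let $k\ge2$ and $b\ge1$.*

1. *If $D<\delta(k,b)$, then every $(b,D)$-network fails to copy at arity $k$.*
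2. *If $D\ge\delta(k,b)$, then for every $G$ with arities at most $k$ and every $L$, there are initial features and a $(b,D)$-network of width $b$ with $\mathbf h^{(\ell)}\equiv\mathsf{hrwl}_1^{(\ell)}$ for $0\le\ell\le L$.*

Each class thus either attains $\mathsf{hrwl}_1$ or cannot copy a relation. The extreme cases are
$$\delta(k,1)=\binom k2\qquad\text{and}\qquad\delta(k,b)=k-1\iff b\ge k-1.$$
Element-wise messages need degree quadratic in the arity, and products with one affine factor per argument must read $k-1$ channels. In particular, element-wise products over the reals, the complex numbers and the quaternions fail from arities $3$, $4$ and $6$ onward, respectively, even with position-specific weights.

### 6.2 Changing the data

Alternatively, we can keep the network and rewrite its input. For a $k$-ary relation $r$ and a surjection $\varphi:[K]\to[k]$, let $r^\varphi$ have the facts
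$$r^\varphi\big(e(\varphi(1)),\dots,e(\varphi(K))\big),\qquad e\in E_r.$$
An *augmentation* replaces each relation by finitely many relations of this form. Inverse relations and permuted copies are the case $K=k$. Let $G^\uparrow$ be the augmentation that repeats the $j$-th argument $j$ times:
$$r(u_1,u_2,u_3,\dots)\ \longmapsto\ r^\uparrow(u_1,\ u_2,u_2,\ u_3,u_3,u_3,\ \dots).$$

**Theorem 6.2.**

1. *Let $k\ge2$. After any augmentation with arities below $k(k+1)/2$, every HCNet still fails to copy at arity $k$.*
2. *For every $G$ and $\ell$, the coloring $\mathsf{swl}^{(\ell)}$ of $G^\uparrow$ is equivalent to the coloring $\mathsf{hrwl}_1^{(\ell)}$ of $G$.*

All $k!$ permuted copies together do not repair HCNets, but a single relation of quadratic arity does. Combined with Theorems 4.2 and 5.2, this shows that standard sinusoidal HCNets on $G^\uparrow$ attain $\mathsf{hrwl}_1$ whenever $G$ has arities at most three. On a knowledge graph, it suffices to store $r(u,v)$ as $r^\uparrow(u,v,v)$.

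The positive parts of both theorems rest on one combinatorial lemma (Appendix E). The theorems are proved in Appendix F.

## 7 Summary, discussions, and limitations

HCNets have the distinguishing power of message passing on the unordered shadows of a relational hypergraph, and they reach this power exactly when their positional encoding is complete. The order missing from the shadows can be restored by messages of degree $\delta(k,b)$ or by relations of arity $k(k+1)/2$. Both values are optimal in the classes we defined.

Our results concern the published equations, with a linear map applied to each product. They do not restrict variants that apply an MLP to each product before summing. The negative results hold for all parameters. The positive results are non-uniform, since the network depends on the hypergraph, and they assume exact real arithmetic. We ran no experiments, so the effect of the repairs on benchmark accuracy remains to be measured.

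## References

- P. Aivasiliotis, H. Chen, A. Göbel, M. Lanzinger, M. Roth, M. Schneider. Homomorphism indistinguishability beyond graphs: relational Weisfeiler–Leman and hypertree width. arXiv:2607.07934, 2026.
- T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
- P. Barceló, M. Galkin, C. Morris, M. Romero. Weisfeiler and Leman go relational. LoG, 2022.
- B. Fatemi, P. Taslakian, D. Vazquez, D. Poole. Knowledge hypergraphs: prediction beyond binary relations. IJCAI, 2020.
- D. H. Gottlieb. A certain class of incidence matrices. Proc. Amer. Math. Soc. 17, 1966.
- D. Han, Z. Wang, Y. Ren, Y. Lv, R. Wu, F. Wang. Reciprocity can erase direction. arXiv:2611.04295, 2026.
- X. Huang, M. Romero, İ. İ. Ceylan, P. Barceló. A theory of link prediction via relational Weisfeiler-Leman on knowledge graphs. NeurIPS, 2023.
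- X. Huang, M. Romero, P. Barceló, M. M. Bronstein, İ. İ. Ceylan. Link prediction with relational hypergraphs. TMLR, 2025. arXiv:2402.04062.
- X. Huang, M. Galkin, M. M. Bronstein, İ. İ. Ceylan. HYPER: a foundation model for inductive link prediction with knowledge hypergraphs. ICLR, 2026.
- G. D. James. *The Representation Theory of the Symmetric Groups*. Springer, 1978.
- F. Jiang et al. The WidthWall: a strict expressivity hierarchy for hypergraph neural networks. arXiv:2605.13690, 2026.
- Y. Liu, Q. Yao, Y. Li. Role-aware modeling for n-ary relational knowledge bases. WWW, 2021.
- C. Morris et al. Weisfeiler and Leman go neural. AAAI, 2019.
- C. Pradel. Reification as a transferable vocabulary. arXiv:2609.11347, 2026.
- H. J. Ryser. Matrices of zeros and ones in combinatorial mathematics. In *Recent Advances in Matrix Theory*, 1964.
- T. Trouillon, J. Welbl, S. Riedel, É. Gaussier, G. Bouchard. Complex embeddings for simple link prediction. ICML, 2016.
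- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.
- Z. Zhu, Z. Zhang, L.-P. Xhonneux, J. Tang. Neural Bellman-Ford networks. NeurIPS, 2021.

## A Proof of Theorem 4.2

**Lemma A.1.** *Let the encoding be $k$-complete and $\mathsf{ar}(r)\le k$. If $Q=Q^\chi_{u,r}-Q^\chi_{v,r}$ is nonzero, then $Q(x,\xi_\nu)$ is a nonzero polynomial in $x$ for some column $\xi_\nu$.*

*Proof.* The polynomial $Q$ has integer coefficients, is homogeneous, and is multilinear in $y$. It is invariant under the simultaneous substitution $x_\kappa\mapsto x_\kappa-s$, $y_j\mapsto y_j+s$.

Write $Q=\sum_\mu\mu(x)g_\mu(y)$, where $\mu$ ranges over monomials, and choose $\mu$ of maximal degree with $g_\mu\ne0$. The substitution turns each monomial in $x$ into itself plus terms of lower degree in $x$. Comparing coefficients of $\mu$ therefore gives $g_\mu(y+s\mathbf 1)=g_\mu(y)$. So $g_\mu$ is a contrast, and $g_\mu(\xi_\nu)\ne0$ for some $\nu$. ∎

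**Item (1).** The case $\ell=0$ is the hypothesis. Suppose that $\chi=\mathsf{swl}^{(\ell)}\preceq\mathbf h^{(\ell)}$. Two nodes with the same color in round $\ell+1$ have the same features at layer $\ell$ and, by (2), the same polynomials. By (3) they receive the same message, so their features agree at layer $\ell+1$.

**Item (2).** Set $\alpha=1/2$. Fix $\ell$, put $\chi=\mathsf{swl}^{(\ell)}$, and regard the entries $\mathbf h_{\kappa,\nu}$ and $\mathbf w_{r,\nu}$ as variables.

Suppose that $\chi(u)=\chi(v)$ and that round $\ell+1$ separates $u$ and $v$. By (2), $Q^\chi_{u,r}\ne Q^\chi_{v,r}$ for some $r$. By (3) and homogeneity,
$$\mathbf m_{u,\nu}-\mathbf m_{v,\nu}=\sum_r2^{1-\mathsf{ar}(r)}\,\mathbf w_{r,\nu}\,\big(Q^\chi_{u,r}-Q^\chi_{v,r}\big)\big((\mathbf h_{\kappa,\nu})_\kappa,\xi_\nu\big).$$
By Lemma A.1, this is a nonzero polynomial for some $\nu$. There are finitely many pairs $u,v$. We can thus choose positive values of the variables at which none of these polynomials vanishes and the vectors $\mathbf h_\kappa$ are distinct.

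Call the resulting feature map $\mathbf t^{(\ell)}$, and use the resulting vectors $\mathbf w_r$ in layer $\ell$. Then
$$\mathbf t^{(\ell)}\equiv\mathsf{swl}^{(\ell)}\qquad\text{and}\qquad[\mathbf t^{(\ell)}\|\mathbf m^{(\ell)}]\equiv\mathsf{swl}^{(\ell+1)}.$$
Start from $\mathbf h^{(0)}=\mathbf t^{(0)}$, and let $\mathrm{Up}$ send $[\mathbf t_v^{(\ell)}\|\mathbf m_v^{(\ell)}]$ to $\mathbf t_v^{(\ell+1)}$. This is a well-defined map on a finite set, so an MLP realizes it.

**Item (3).** We show that two standard layers can send any distinct vectors $\mathbf o_1,\dots,\mathbf o_n$, with $n\le d$, to prescribed positive vectors. Choose a linear functional $f$ that is injective on them, and renumber so that $f(\mathbf o_1)<\dots<f(\mathbf o_n)$. Choose thresholds with
$$\theta_1<f(\mathbf o_1)<\theta_2<\dots<\theta_n<f(\mathbf o_n).$$
The first layer outputs $(\mathrm{ReLU}(f(\mathbf o)-\theta_a))_{a\in[n]}$, padded with zeros. Its outputs form a triangular matrix with nonzero diagonal, so they are linearly independent. The second layer gives zero weight to its messages and maps these outputs linearly to the targets. ReLU leaves the targets unchanged.

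Apply this first to send $\mathbf h^{(0)}$ to $\mathbf t^{(0)}$, ignoring messages in both layers. Then apply it in each round to send $[\mathbf t^{(\ell)}\|\mathbf m^{(\ell)}]$ to $\mathbf t^{(\ell+1)}$. ∎

## B Proofs of Theorems 4.3 and 4.4

**Lemma B.1.** *Suppose that, for all common initial features, a network computes the same features on $A_k^+$ and $A_k^-$. Then it fails to copy at arity $k$.*

*Proof.* Denote the features on the two hypergraphs by $\mathbf h^+$ and $\mathbf h^-$. If the nodes $k$ and $k+1$ have equal initial features, then exchanging them is an isomorphism from $A_k^+$ to $A_k^-$ that preserves initial features. Hence $\mathbf h^+_k=\mathbf h^-_{k+1}=\mathbf h^+_{k+1}$ at every layer. ∎

**Proof of Theorem 4.3.** Let $\emptyset\ne S\subseteq[k]$. Since $k+1\ge3$, one of $S$ and $[k+1]\setminus S$ contains two elements. Let $\tau$ exchange them. The map $\pi\mapsto\pi\circ\tau$ is a bijection from even to odd permutations that preserves the set $\pi(S)$. So $A_k^+$ and $A_k^-$ have the same shadows, and Lemmas 4.1 and B.1 apply. ∎

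**Proof of Theorem 4.4.** Let $M=|\mathcal H|$, let $O_f$ be the order of $f$, and let $Z$ be the family of all shadows. The $[k]$-shadow is $\mathcal H$ itself.

For a set $X$, let $\deg X$ be the number of members of $\mathcal H$ containing it. If $|X|<k$ and $\deg X>0$, then $\deg X\ge\Delta$. For $|S|=|X|$, the multiplicity of $X$ in the $S$-shadow lies in $\{0,\dots,\deg X\}$. The function $\ln(1+n)/n$ is decreasing, and $\sum_{|X|=s}\deg X=M\binom ks$. The entropy of $Z$ therefore satisfies
$$\mathrm{Ent}(Z)\le\sum_{s=1}^{k-1}\binom ks\sum_{|X|=s}\ln(1+\deg X)\le\frac{\ln(1+\Delta)}{\Delta}\,M\sum_{s}\binom ks^2\le4^kM\,\frac{\ln(1+\Delta)}\Delta.$$
The orders are independent, so the mutual informations satisfy $\sum_fI(O_f;Z)\le\mathrm{Ent}(Z)$.

Fix $f$. By Pinsker's inequality, the law of $(O_f,Z)$ is within total variation distance $\sqrt{I(O_f;Z)/2}$ of the product of its marginals. Under the product law, every rule succeeds with probability at most $1/k!$. Averaging over $f$ and using concavity of the square root gives the bound. ∎

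## C Proof of Theorem 4.5

Fix a relation $r$ of arity $k$. Let $\mathrm{ht}(v)\le H$ be the number of arcs in a longest directed walk ending at $v$. Heights strictly increase along each fact of $r$. We claim that $\mathsf{swl}^{(s)}(v)$ determines $\min(\mathrm{ht}(v),s)$. This is trivial for $s=0$.

Assume the claim for $s$, and put $\chi=\mathsf{swl}^{(s)}$. Then $X=\{u\mid\mathrm{ht}(u)<s\}$ is a union of color classes. Let $v\notin X$ and $(e,i)\in E_r(v)$. The nodes of $e$ in $X$ all precede position $i$, so
$$i\ge1+|\{j\ne i\mid e(j)\in X\}|.$$
Equality holds exactly when all nodes before position $i$ lie in $X$. Consequently, $\mathrm{ht}(v)=s$ if and only if
$$\sum_{(e,i)\in E_r(v)}i=\sum_{(e,i)\in E_r(v)}\big(1+|\{j\ne i\mid e(j)\in X\}|\big).$$
The left side is $\sum_i i\,|\mathsf{sh}^\chi_{r,\{i\}}(v)|$, and the right side is determined by $\mathsf{sh}^\chi_{r,[k]}(v)$. This proves the claim for $s+1$.

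We now use induction on $\ell$. For $\ell=0$ we have $\mathsf{swl}^{(H)}\preceq c$. Suppose that $\chi=\mathsf{swl}^{(H+\ell)}\preceq\mathsf{hrwl}_1^{(\ell)}$. By the claim, $\chi$ determines heights for every relation. Each member of $\mathsf{sh}^\chi_{r,[k]}(v)$ comes from a pair $(e,i)$. Adding $\chi(v)$ to it and sorting by height recovers both the color tuple of $e$ and the position $i$. Thus $\mathsf{swl}^{(H+\ell+1)}(v)$ determines $\chi(v)$ and all numbers $N^\chi_{v,r}(\gamma,i)$, and hence $\mathsf{hrwl}_1^{(\ell+1)}(v)$. ∎

## D Proofs of Theorems 5.1 and 5.2

### D.1 Proof of Theorem 5.1

Let $g=\sum_{|T|=t}g_T\prod_{j\in T}y_j$ be a contrast that vanishes on all columns. It is not constant, and $y_1\cdots y_k$ is not translation invariant, so $1\le t<k$.

Define $U:\{0,1\}^k\to\mathbb Z$ by
$$U(\gamma)=\sum_Tg_T\prod_{j\in T}(1-\gamma_j)\prod_{j\notin T}(2\gamma_j-1).$$
For any function $B$ on $\{0,1\}^k$, put $\Phi_B=\sum_\gamma B(\gamma)\prod_j(x_{\gamma_j}+y_j)$. Summing over each coordinate of $\gamma$ separately gives
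$$\Phi_U=(x_1-x_0)^{k-t}\,g(y+x_0\mathbf 1)=(x_1-x_0)^{k-t}\,g(y).$$

Write $U=B^+-B^-$ with nonnegative integer functions $B^\pm$. For each $B\in\{B^+,B^-\}$ we build a hypergraph. List tuples $\gamma^1,\dots,\gamma^M$ so that each $\gamma$ occurs $B(\gamma)$ times, and fix $n>kM$. The nodes are $\{0,1\}\times\mathbb Z_n$, colored by their first coordinate. For $s\in[M]$ and $z\in\mathbb Z_n$ there is a fact $e_{s,z}$ with
$$e_{s,z}(j)=(\gamma^s_j,\ z+js).$$
These facts are distinct, and none repeats a node.

Fix $s$ and $i$. A node of color $\kappa$ occupies position $i$ in exactly one fact $e_{s,z}$ if $\gamma^s_i=\kappa$, and in none otherwise. Its polynomial $Q^c_{v,r}$ is therefore $\partial\Phi_B/\partial x_\kappa$.

Take the disjoint union of the two hypergraphs. The polynomials of two nodes of color $\kappa$ in different parts differ by
$$\partial\Phi_U/\partial x_\kappa=\pm(k-t)(x_1-x_0)^{k-t-1}g(y).$$
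This is nonzero, so $\mathsf{swl}^{(1)}$ separates the two nodes. Since $g$ is homogeneous, the difference vanishes at $y=(1-\alpha)\xi_\nu$ for every $\alpha$ and $\nu$. By (3) and induction, the features of a node at every layer depend only on its color under $c$. ∎

### D.2 Proof of Theorem 5.2

Let $\mathcal C_t$ be the rational span of the contrasts of degree $t$. It is the kernel of $\sum_j\partial/\partial y_j$ on homogeneous multilinear polynomials of degree $t$. In coordinates, its equations are
$$\sum_{T\supset T'}g_T=0\qquad\text{for every }(t-1)\text{-set }T'.\tag{5}$$
Gottlieb (1966) proved that the inclusion matrix between the $(t-1)$-subsets and the $t$-subsets of $[k]$ has full rank over $\mathbb Q$. Hence
$$\dim\mathcal C_t=\max\left(0,\binom kt-\binom k{t-1}\right).$$
In particular, every contrast has degree at most $k/2$.

**Items (1) and (2).** For $k=1$, all contrasts are constant. For $k\ge2$, the contrast $y_1-y_2$ vanishes on the constant encoding. For $k\le3$, contrasts have degree at most one, so none vanishes on all unit vectors. For $k\ge4$, the contrast $(y_1-y_2)(y_3-y_4)$ vanishes on all unit vectors and at zero.

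**Item (4).** A rational encoding of width $d$ imposes $d$ rational linear conditions on each $\mathcal C_t$. If $d<\beta(k)$, then for some $t$ they have a nonzero solution, and a multiple of it is a contrast.

Conversely, let $g_1,\dots,g_n$ be a basis of $\mathcal C_t$. By linear independence, $\det(g_a(\xi_\nu))_{a,\nu\in[n]}$ is a nonzero polynomial in the entries of $\xi_1,\dots,\xi_n$. Choose $\beta(k)$ rational columns at which these determinants are nonzero for all $t$. They form a complete encoding.

Finally, the dimensions of the spaces $\mathcal C_t$ sum to $\binom k{\lfloor k/2\rfloor}\ge2^k/(k+1)$. There are at most $k+1$ of them, which gives the stated inequality.

**Item (3), $k\ge7$.** For $y_j=\cos(j\omega)$, both sides of (4) equal
$$4\sin\tfrac{11\omega}2\,\sin\tfrac{5\omega}2\,\sin\tfrac{3\omega}2\,\sin\tfrac{\omega}2.$$
For $y_j=\sin(j\omega)$, the same holds with the first two sines replaced by cosines. The difference of the two sides of (4) is thus a contrast that vanishes on every column.

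**Item (3), $k\le6$.** A contrast in fewer variables is also one in six, so let $k=6$. Suppose that $g\in\mathcal C_t$ vanishes on all columns. We show that $g=0$.

The functions $g(\cos\omega,\dots,\cos6\omega)$ and $g(\sin\omega,\dots,\sin6\omega)$ are Laurent polynomials in $e^{\mathrm i\omega}$ over $\mathbb Q(\mathrm i)$. They vanish at $\omega_0=1$. By the Hermite–Lindemann theorem $e^{\mathrm i}$ is transcendental, so both vanish for all $\omega$. The case $t=0$ is trivial, and $t=1$ follows from the linear independence of the functions $\cos(j\omega)$.

*Degree two.* Subtracting and adding the two identities gives
$$\sum_{i<j}g_{ij}\cos((i+j)\omega)=0=\sum_{i<j}g_{ij}\cos((j-i)\omega).$$
So the coefficients with a given sum $i+j$ add up to zero, as do those with a given difference $j-i$. Put $\lambda=g_{15}$.

- The sums $3,4,10,11$ and the difference $5$ give $g_{12}=g_{13}=g_{46}=g_{56}=g_{16}=0$.
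- Equation (5) for $\{1\}$, the sum $6$ and the difference $4$ give $g_{14}=g_{24}=g_{26}=-\lambda$.
- The sum $5$ and (5) for $\{6\}$ give $g_{23}=g_{36}=\lambda$.
- The difference $3$ gives $g_{25}=0$.

Now (5) for $\{2\}$ reads $-\lambda=0$. The sums $7,8,9$ then give $g_{34}=g_{35}=g_{45}=0$, so $g=0$.

*Degree three.* Evaluating at indicator vectors and using translation invariance gives
$$g_T=g(\mathbf 1_T)=g(\mathbf 1_T-\mathbf 1)=-g_{[6]\setminus T}.\tag{6}$$
The product $4\cos(i\omega)\cos(j\omega)\cos(l\omega)$ is the sum of $\cos((i+j+l)\omega)$ and three cosines of frequency at most $10$. The frequencies $15,\dots,11$ therefore give
$$g_{456}=g_{356}=0,\qquad g_{256}+g_{346}=0,\qquad g_{156}+g_{246}+g_{345}=0,\qquad g_{146}+g_{236}+g_{245}=0.$$
Put $\lambda=g_{256}$, so that $g_{346}=-\lambda$. Equation (5) for $\{5,6\}$, $\{4,6\}$, $\{3,5\}$ and $\{3,6\}$, combined with (6), gives
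$$g_{156}=-\lambda,\qquad g_{146}+g_{246}=\lambda,\qquad g_{345}=g_{146}+g_{246},\qquad g_{236}-g_{245}=\lambda.$$
It follows that $g_{345}=g_{146}=\lambda$, $g_{246}=g_{236}=0$ and $g_{245}=-\lambda$. The sine identity at $\omega=\pi/3$ now yields
$$0=g(1,1,0,-1,-1,0)=-g_{124}-g_{125}+g_{145}+g_{245}=g_{356}+g_{346}-g_{236}+g_{245}=-2\lambda.$$
So the ten coefficients with index sum at least $11$ vanish. The other ten vanish by (6). ∎

## E An isolation lemma

The difficulty in Section 6 is that a fact can contain the same color several times. Different color tuples can then produce the same monomial, as in $x_0^1x_0^2x_1^3=x_1^1x_1^2x_0^3$. We show that lowering some exponents always isolates one tuple.

Fix a monomial order in $b$ variables, that is, a total order compatible with multiplication in which $1$ is least. Fix monomials $1=\mu_0<\mu_1<\dots<\mu_m$. Let $C$ be a finite set of colors, with a separate $b$-tuple of variables $x_\kappa$ for each $\kappa\in C$. For $\gamma\in C^m$ and integers $0\le a_j\le j$, put
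$$M(a,\gamma)=\prod_{j=1}^m\mu_{a_j}(x_{\gamma_j}).$$

**Lemma E.1.** *Let $\emptyset\ne F\subseteq C^m$ and $\kappa_0\in C$. There are $\gamma\in F$ and values $a_j\in[j]$ for the positions with $\gamma_j\ne\kappa_0$ such that, however the remaining $a_j$ are chosen in $\{0,1\}$,*
$$M(a,\gamma')\ne M(a,\gamma)\qquad\text{for all }\gamma'\in F\setminus\{\gamma\}.$$

*Proof.* Let $\kappa_1,\dots,\kappa_n$ be the colors other than $\kappa_0$. Start with $F_0=F$ and $J_0=[m]$. We maintain that all tuples of $F_s$ agree outside $J_s$, and that they use the colors $\kappa_1,\dots,\kappa_s$ exactly outside $J_s$.

At step $s$, let $\mathrm{rk}_s(j)\ge1$ be the rank of $j$ in $J_{s-1}$, listed increasingly. The *weight* of $B\subseteq J_{s-1}$ is $\prod_{j\in B}\mu_{\mathrm{rk}_s(j)}$. Among the sets $\{j\mid\gamma_j=\kappa_s\}$ with $\gamma\in F_{s-1}$, choose a set $B_s$ of maximal weight. Break ties in favor of the lexicographically largest indicator vector. Then:

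- set $a_j=\mathrm{rk}_s(j)$ for $j\in B_s$;
- set $J_s=J_{s-1}\setminus B_s$;
- let $F_s$ consist of the tuples of $F_{s-1}$ that have color $\kappa_s$ exactly on $B_s$.

At the end, $F_n$ consists of one tuple $\gamma$, which has color $\kappa_0$ exactly on $J_n$. Choose $a_j\in\{0,1\}$ arbitrarily on $J_n$. Ranks do not increase when elements are removed. So for every $s$ and $j\in J_s$, the value $a_j$ is at most the rank of $j$ in $J_s$.

Let $\gamma'\in F\setminus\{\gamma\}$ be discarded at step $s$. Put $B'=\{j\mid\gamma'_j=\kappa_s\}$, a subset of $J_{s-1}$ different from $B_s$. Then
$$\prod_{j\in B'}\mu_{a_j}\ \le\ \prod_{j\in B'}\mu_{\mathrm{rk}_s(j)}\ \le\ \prod_{j\in B_s}\mu_{\mathrm{rk}_s(j)}\ =\ \prod_{j\in B_s}\mu_{a_j}.$$
Suppose that the second inequality is an equality. A proper subset of $B_s$ has smaller weight, so there is some $j\in B'\setminus B_s$. By the tie-breaking rule, the least element of the symmetric difference of $B_s$ and $B'$ lies in $B_s$. It is smaller than $j$, so the rank of $j$ drops when $B_s$ is removed. Hence $a_j<\mathrm{rk}_s(j)$, and the first inequality is strict.

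In either case, $M(a,\gamma')$ and $M(a,\gamma)$ have different factors in the variables $x_{\kappa_s}$. ∎

## F Proofs of Theorems 6.1 and 6.2

### F.1 Proof of Theorem 6.1

**Item (1).** We show by induction that the features on $A_k^+$ and $A_k^-$ agree. Suppose that they agree at some layer. Fix a node $v$, a position $i$ and a message coordinate with polynomial $P$. Let $\mathbf u_w$ be the values it reads at node $w$. The contributions of position $i$ to the message at $v$ in the two hypergraphs differ by
$$\sum_{\pi:\ \pi(i)=v}\operatorname{sgn}(\pi)\,P\big((\mathbf u_{\pi(j)})_{j\in[k]\setminus\{i\}}\big).$$

A monomial of $P$ has the form $\prod_{j\in[k]\setminus\{i\}}\eta_j(\mathbf u_{\pi(j)})$, where each $\eta_j$ is a monomial in $b$ variables. Put $\eta_{k+1}=1$. The $k$ monomials $\eta_j$ with $j\in[k+1]\setminus\{i\}$ have total degree less than $\delta(k,b)$, so two of them coincide. Let $\tau$ exchange their indices. The map $\pi\mapsto\pi\circ\tau$ preserves the condition $\pi(i)=v$ and the value of the monomial, and it reverses the sign.

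The sum is therefore zero. So the features agree at the next layer, and Lemma B.1 applies.

**Item (2).** Let $\mu_0,\dots,\mu_{k-1}$ be the first $k$ monomials in the graded lexicographic order. For a relation $r$ of arity $m+1$ and a position $i$, let $j_1<\dots<j_m$ be the other positions. With features in $\mathbb R^b$, use the scalar message
$$\lambda_{r,i}\prod_{s=1}^m\ \sum_{a=0}^s\theta_{s,a}\,\mu_a(\mathbf h_{e(j_s)}).$$
Its degree in the features is at most $\sum_{s\le m}\deg\mu_s\le\delta(k,b)$.

Let $\chi=\mathsf{hrwl}_1^{(\ell)}$. Regard the parameters $\lambda,\theta$ and the features $x_\kappa$ of the colors as variables. Suppose that $\chi(u)=\chi(v)$ and that the next round separates $u$ and $v$. For $\gamma\in C^m$, let $U_{r,i}(\gamma)$ be the number of facts of $r$ with $u$ at position $i$ and colors $\gamma$ at the other positions, minus the same number for $v$. Then $U_{r,i}\ne0$ for some $r$ and $i$.

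The coefficient of $\lambda_{r,i}\prod_s\theta_{s,a_s}$ in the difference of the aggregated messages at $u$ and $v$ is
$$\sum_\gamma U_{r,i}(\gamma)\,M(a,\gamma).$$
By Lemma E.1, applied to the support of $U_{r,i}$ with any $\kappa_0$, this is nonzero for some $a$. The difference of the messages is thus a nonzero polynomial.

As in Appendix A, choose values that avoid the zeros of these finitely many polynomials and give distinct colors distinct features. The features together with the aggregated message are then equivalent to $\mathsf{hrwl}_1^{(\ell+1)}$. The update maps them to the features chosen for the next round. ∎

### F.2 Proof of Theorem 6.2

**Item (1).** Let $\varphi:[K]\to[k]$ be a surjection with $K<k(k+1)/2$, and let $\emptyset\ne S\subseteq[K]$. Put $a_j=|S\cap\varphi^{-1}(j)|$ for $j\in[k]$, and $a_{k+1}=0$. The fact arising from $\pi$ contributes to the $S$-shadow the multiset with $a_j$ copies of $\pi(j)$ for each $j$.

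The $k+1$ nonnegative integers $a_j$ sum to less than $0+1+\dots+k$, so two of them coincide. Composing $\pi$ with the transposition of their indices preserves the multiset and reverses the sign. The augmentations of $A_k^+$ and $A_k^-$ therefore have the same shadows, and Lemma 4.1 applies. Isomorphisms carry over to augmentations, so the argument of Lemma B.1 completes the proof.

**Item (2).** Both tests start from $c$. Suppose that after $\ell$ rounds both are equivalent to a coloring $\chi$. Let $r$ have arity $k$. Let $S$ be a nonempty set of positions of $r^\uparrow$ that contains $a_j$ of the $j$ copies of position $j$. Every nonzero vector $a$ with $0\le a_j\le j$ arises in this way. Each pair $(e,i)\in E_r(v)$ contributes $a_i$ members to the local shadow, so
$$x_{\chi(v)}\sum_{X\in\mathsf{sh}^\chi_{r^\uparrow,S}(v)}\ \prod_{\kappa\in X}x_\kappa=\sum_{\gamma,i}N^\chi_{v,r}(\gamma,i)\;a_i\prod_{j=1}^kx_{\gamma_j}^{a_j}.\tag{7}$$
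Hence $\chi(v)$ and the numbers $N^\chi_{v,r}$ determine all local shadows at $v$.

Conversely, suppose that $\chi(u)=\chi(v)=\kappa_0$ and that $U=N^\chi_{u,r}-N^\chi_{v,r}$ is nonzero. Note that $U(\gamma,i)=0$ unless $\gamma_i=\kappa_0$. Apply Lemma E.1 with $b=1$, $m=k$, $\mu_a=x^a$ and
$$F=\{\gamma\mid U(\gamma,i)\ne0\text{ for some }i\}.$$
For the resulting $\gamma$, pick $i$ with $U(\gamma,i)\ne0$. Set $a_i=1$, and set $a_j=0$ at all other positions of color $\kappa_0$. In the difference of (7) for $u$ and $v$, the monomial $M(a,\gamma)$ has the coefficient
$$\sum_{i'}U(\gamma,i')\,a_{i'}=U(\gamma,i)\ne0.$$
So some local shadow separates $u$ and $v$, and the two tests are equivalent after $\ell+1$ rounds. ∎
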